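# MINIMUM CONCAVE COST SERIES PRODUCTION SYSTEMS WITH SEVERAL MARKETS: THE COMPUTATIONAL PRICE OF A MARKET

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much each market adds to the work of scheduling a series production system. Let there be $N$ facilities and $n$ periods, with outside demands at $m$ facilities, the first of which is facility $k_1$. For fixed $m$ and $Cm\le k_1\le N\le n$, where $C$ is an absolute constant, we prove that in the worst case

(i) $\Theta(k_1n^{3m+1})$ operations are necessary and sufficient for a recursion built from sums and minima, and

(ii) $\Theta(k_1n^{2m+1})$ evaluations of general concave cost functions are necessary and sufficient for an arbitrary algorithm.

Both statements hold with or without backlogging, and the lower bound in (i) needs only set-up and linear costs. With such costs, and with $N$ part of the input, we also reduce the minimum-weight $(3m+1)$-clique problem to the problem with $m$ markets. For the same problem we exclude running time $N^{O(1)}n^{2m-\varepsilon}$ under the Strong Exponential Time Hypothesis.

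## 1. Introduction and Summary

A product passes through facilities $1,\dots,N$ during periods $1,\dots,n$. Facilities $k_1<\dots<k_m=N$, called *markets*, face known demands $r_i^k\ge0$. Production $x_i^k$, stock $y_i^k$ and backlog $w_i^k$ at facility $k$ in period $i$ incur costs $c_i^k$, $h_i^k$ and $p_i^k$. These functions are concave and non-decreasing, and vanish at zero. We call the costs *standard* if each production cost is a set-up charge plus a linear term and all other costs are linear.

W. Zangwill [15] solved the case of one market with $O(Nn^4)$ additions and comparisons. H. Konno [9] studied two extensions and reported very different counts for them. Backlogging at the final facility multiplies the work by about four. A second market, at a facility $k_1>1$, raises its leading term to $(k_1-1)n^7/840$. Is the extra factor $n^3$ inherent in the problem, and must it be paid again for each further market?

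Later work gives reason for doubt. Zhang, Küçükyavuz and Yaman [16] obtained $O(n^4)$ for $N=m=2$ with set-up costs. Zhao and Zhang [17] gave further improvements for fixed-charge costs, and a polynomial algorithm for concave costs and every fixed $m$. Related flow problems on planar networks and grids are treated in [2], [5], [6]. The problem is NP-hard when $m$ is unrestricted [2], [17], but this does not tell us how the exponent depends on $m$. The nearest result of that kind known to us concerns planar Steiner trees with terminals on few faces [8]. It does not apply here, since even one intermediate market can need $\Omega(n)$ faces to cover it.

In this paper we show that the factor $n^3$ per market is unavoidable for recursions of the kind used in [9] and [15]. Fix $N$, $n$, the markets and integer demands. A *$(\min,+)$ recursion* is a finite sequence of quantities, each of which is a constant, the value of a cost function at a prescribed integer, or the sum or minimum of two earlier quantities. The last quantity must equal the optimal cost for every choice of costs in the class considered. Our results are as follows.

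(i) For fixed $m$ and $Cm\le k_1\le N\le n$, the best such recursion has worst-case length $\Theta(k_1n^{3m+1})$, even for standard costs (Theorems 1 and 2). In this range Konno's count is therefore optimal up to a constant factor, in both $k_1$ and $n$.

(ii) In the same range, the number of evaluations of general concave costs needed by an arbitrary algorithm is $\Theta(k_1n^{2m+1})$ (Theorems 1 and 3).

(iii) Minimum-weight $(3m+1)$-clique with $q$ vertices in each class reduces to a system with $m$ markets, standard costs and $N,n=O(m^3q)$. Hence the problem is W[1]-hard in $m$ (Theorem 4).

(iv) Under the Strong Exponential Time Hypothesis (SETH), no algorithm for $m$ markets and standard costs runs in time $N^{O(1)}n^{2m-\varepsilon}$ (Theorem 5).

The upper bounds allow backlogging at every market, and the lower bounds use none. We do not determine the best running time of unrestricted algorithms. Results (i) and (ii) do not cover $k_1<Cm$; some such exception is to be expected, since Konno's count falls to order $n^6$ when $k_1=1$.

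## 2. Series System with Backlogging at Every Market

Let $s_i^k$ be the amount delivered to the customers of facility $k$ in period $i$. The problem is

$$(1)\qquad \text{minimize}\quad\sum_{i=1}^n\sum_{k=1}^N\{c_i^k(x_i^k)+h_i^k(y_i^k)+p_i^k(w_i^k)\}$$

subject to

$$(2)\qquad\begin{cases}y_i^k=y_{i-1}^k+x_i^k-x_i^{k+1}-s_i^k,\\ w_i^k=w_{i-1}^k+r_i^k-s_i^k,\\ x,y,w,s\ge0,\qquad x_i^{N+1}=y_0^k=y_n^k=w_0^k=w_n^k=0.\end{cases}$$

Here $r=s=w=0$ away from the markets. The condition $s\ge0$ prevents a backlog from supplying the next facility.

This is a flow problem on the grid of nodes $(i,k)$, with columns $1\le i\le n$ and rows $0\le k\le N$. Production arcs point down and holding arcs point right. The source is $(1,0)$, and the holding arcs of row $0$ are free. Each node $(i,k_j)$ has a free delivery arc to a customer node $[i,j]$ with demand $r_i^{k_j}$. Backlog arcs run from $[i+1,j]$ to $[i,j]$.

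The network is acyclic and has one source. Some optimal flow is therefore a *tree flow*, in which at most one arc entering each node is used [14]. If the demands are integers, every tree flow is integral.

The following algorithm is the interval method of [9], [15], [17], written in matrix form and with backlogging added. We include it to have a bound against which the later sections can be measured.

**Algorithm.** (Series System with $m$ Markets)

Matrices are indexed by $\alpha,\beta\in\{0,\dots,n\}^m$, and entries are infinite unless $\alpha\le\beta$. Let $R(\alpha,\beta)$ be the sum of $r_l^{k_j}$ over all $j$ and $\alpha_j<l\le\beta_j$. Let $\otimes$ denote the $(\min,+)$ matrix product and $I$ its identity.

For a grid node $v$ outside the market rows, put $D_v=I$. For $v=(i,k_j)$, obtain $D_v$ from $I$ by also setting

$$D_v(\alpha,\beta)=\sum_{l=\alpha_j+1}^{i-1}p_l^{k_j}\big(r_{\alpha_j+1}^{k_j}+\dots+r_l^{k_j}\big)$$

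when $\alpha_j<\beta_j=i$ and the other coordinates agree. If backlogging is forbidden at this market, allow only $\alpha_j=i-1$. Working backwards from $(n,N)$, compute

$$(3)\qquad F_v=D_v\otimes G_v^{\downarrow}\otimes G_v^{\rightarrow}.$$

Here $G_v^{\downarrow}(\alpha,\beta)$ is the cost of sending $R(\alpha,\beta)$ units to the node $v'$ below $v$, plus $F_{v'}(\alpha,\beta)$. The matrix $G_v^{\rightarrow}$ is defined in the same way from the right neighbour. A missing neighbour contributes $I$.

**Theorem 1.** The optimal cost is $F_{(1,0)}((0,\dots,0),(n,\dots,n))$. For fixed $m$, (3) gives a $(\min,+)$ recursion with $O(k_1n^{3m+1}+Nn^{3m-2})$ operations and $O(k_1n^{2m+1}+Nn^{2m-1})$ cost evaluations.

*Proof.*

(i) Each finite term of the recursion describes a routing of the demands concerned. The costs are subadditive, so this routing costs at most the value of the term.

(ii) Extend the support of an optimal tree flow to a spanning arborescence. List the grid nodes in depth-first preorder, taking the lower child before the right child. Two disjoint directed paths keep their left-to-right order from one row to the next. Hence each row is listed from left to right.

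The customer node $[l,j]$ is served from $(i,k_j)$, where $i\ge l$ is the first period whose delivery arc lies in the arborescence. This $i$ is non-decreasing in $l$, so the periods of each market are served in increasing order along the list. Let $\alpha_j(v)$ count the periods of market $j$ served before $v$. Let $\beta_j(v)$ count these together with the periods served by $v$ and its descendants. Induction on (3) shows that $F_v(\alpha(v),\beta(v))$ is at most the cost of the subtree at $v$. With (i), this proves the first assertion.

(iii) Below row $k_1$, finite entries have $\alpha_1=\beta_1$ and do not depend on this common value. Thus the matrices have order $(n+1)^m$ in rows $0,\dots,k_1$ and order at most $(n+1)^{m-1}$ below. The infinite entries are known in advance and can be omitted. The counts follow. ∎

## 3. Series Systems with a Prescribed Optimal Cost

In this section we build the systems used in all the lower bounds. Write $[q]=\{1,\dots,q\}$, where $q\ge2$. Demands will be integers, with total $T$.

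An arc that we describe is free unless we give it a cost. Row $0$ and the delivery arcs remain free. All other arcs, including the backlog arcs, are *closed*: their unit cost exceeds the cost of some feasible flow that avoids them. No optimal tree flow uses a closed arc.

The first component, a *selector*, has one input and $d\ge2$ outputs, numbered from left to right. Let $z_1,\dots,z_d$ be the output flows, and put $Z_s=z_1+\dots+z_s$. A selector is specified by an integer $H\ge1$ and concave piecewise linear functions $f^0_{sbu},f^1_{sbu},f^2_{sbu}$, which need not be positive or monotone. Its *value* is

$$(4)\qquad\Phi(z)=\min_{u\in[q]}\ \sum_{s=2}^d\ \min_{b\in[H]}\big\{f^0_{sbu}(Z_s)+f^1_{sbu}(Z_{s-1})+f^2_{sbu}(z_s)\big\}.$$

Since $Z_1=z_1$, every minimum of $q$ affine functions of $z$ has this form, with $H=1$ and affine $f$'s.

**Lemma 1.** A selector can be realized in a block of $O(dH)$ rows and $O(q+dH)$ columns, with its input at the top left corner and its outputs in the bottom row. For positive integers $z_1,\dots,z_d$ with $Z_d\le T$, the least cost of a tree flow through the block is $\Phi(z)$ plus an affine function of $z$. If all the $f$'s are affine, the costs are standard.

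*Proof.*

(i) *The block.* We use local coordinates (column, row). There are $L=(d-1)H$ layers, numbered $l=0,\dots,L-1$ from the top. The first $H$ layers belong to output $d$, the next $H$ to output $d-1$, and so on down to output $2$.

Each layer has a cell for each $u\in[q]$, and the cells with the same $u$ form *line* $u$. Cell $(l,u)$ occupies three rows and three columns, with top left corner $A=(3u+l,\,3l+1)$, as in Fig. 1.

```
            A ------> o
     bypass |         | a0
            v         v
            o         o ------> o
            |         | a1      | a2
            v         v         v
   belt --> o ------> B -toll-> o -->
                      |
                      v
```

Fig. 1. One cell of a selector.

The bypass and $a^0$ are the *top arcs* of the cell. Row $0$ leads from the input to the *entry* arcs $(3u,0)\to(3u,1)$. The arc below $B$ reaches the corner $A$ of cell $(l+1,u)$. In the last layer this arc is called *exit* $u$, and row $3L+1$ leads from the exits to output $1$, in column $3q+L+1$.

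The bottom row of a layer is its *belt*. If the layer belongs to output $s$, its belt runs through all its cells and on to column $3q+L+s$. That column leads down from the first such belt to output $s$ in row $3L+1$. It meets no belt of another output.

(ii) *Two penalties.* Let $J_1$ consist of set-up charges of $1$ on each top arc, $q-u$ on entry $u$, and $u$ on exit $u$. Let $J_2$ consist of unit costs of $2u$ on entry $u$, $2$ on each toll, and $2(q-u)$ on exit $u$, together with a set-up charge of $1$ on each $a^0$.

Consider a tree flow. The path to output $1$ uses a top arc in every layer, and its line number never decreases. Hence $J_1\ge L+q$. If equality holds, this path stays on one line $u$ and no other top arc is used.

Suppose equality holds. The path to an output $s\ge2$ follows the path to output $1$ as far as a layer belonging to $s$. There it leaves through $a^2$ or through the toll of line $u$, and then passes the tolls of lines $u+1,\dots,q$. Each unit therefore pays $2q$ in $J_2$, or $2q+2$ if it uses the toll of line $u$. An output that avoids this toll causes a set-up charge on $a^0$. Since $z_s\ge1$,

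$$J_2\ge2qZ_d+d-1.$$

Equality holds exactly when every output $s\ge2$ leaves through $a^2$ and all remaining layers are passed by the bypass.

Call a flow *regular* if it attains both bounds. Regular flows correspond to the choices of a line $u$ and of one layer $b$ for each $s\ge2$. In the cell chosen for $s$, the arcs $a^0,a^1,a^2$ carry $Z_s,Z_{s-1},z_s$ respectively. These arcs are unused in all other cells. Put $J=(2qT+d)J_1+J_2$. All regular flows have the same value of $J$, which is affine in $z$, and every other tree flow has a value larger by at least $1$.

(iii) *The costs.* On the arc $a^\nu$ in the $b$-th layer of output $s$ and on line $u$, charge $f^\nu_{sbu}(x)+K+Kx$ for $x>0$. For large $K$ this is an admissible cost. The terms in $K$ add the same affine function of $z$ to every regular flow. Finally add $MJ$, where $M$ exceeds the total of these charges on any regular flow with $Z_d\le T$. A cheapest tree flow is then regular, and (4) follows. ∎

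We now connect selectors. Take a rooted plane tree whose inner vertices are selectors, the children of a selector being its outputs. Suppose that the leaves are divided into consecutive groups of $2m$, called *nests*. The $j$-th pair of leaves of a nest, counted outwards from its middle, is a *link* of level $j$.

Give each link $e$ a function $\ell_e:[q]\to\mathbb R$ and an integer *profile*

$$0=\zeta_e(0)<\zeta_e(1)<\dots<\zeta_e(q+1)=U_e.$$

A *digit* $t_e\in[q]$ assigns the flow $\zeta_e(t_e)$ to the left leaf of $e$ and the flow $U_e-\zeta_e(t_e)$ to its right leaf. The digits thus determine the output flows $z^v(t)$ of every selector $v$. The flow into the root is always $T=\sum_eU_e$.

**Lemma 2.** Let the tree have $\lambda$ leaves, and put $\sigma=\sum_vd_vH_v$. There is an absolute constant $C_0$ with the following property. For any market positions with $k_1\ge C_0\sigma$ and any $n\ge C_0(\lambda q+\sigma)$, there is a system without backlogging whose optimal cost is a known constant plus

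$$(5)\qquad\min_t\Big\{\sum_v\Phi_v(z^v(t))+\sum_e\ell_e(t_e)\Big\}.$$

If all the $f$'s are affine, its costs are standard.

*Proof.*

(i) *The tree.* Give each leaf a strip of $q+1$ columns, with a vertical path, its *wire*, in the first column. For an inner vertex, place the drawings of its children side by side, below and to the right of its block. Join output $s$ to child $s$ by going down $d-s+1$ rows, then right, then down. These paths are disjoint. The drawing uses $O(\sigma)$ rows and $O(\lambda q+\sigma)$ columns. Place it above row $k_1-1$, with the input of the root at $(1,1)$ and joined to the source.

(ii) *The links.* Let a link of level $j$ have its wires in columns $i<i'$. Its left wire descends to row $k_j$ and follows that row to column $i'+q$. Its right wire descends to row $k_j-1$ and follows that row to column $i'+q$. For $t=0,\dots,q$, put the demand $\zeta(t+1)-\zeta(t)$ at $(i'+t,k_j)$, and open the production arc entering that node. Inner links end in higher rows than outer ones, and wires are at least $q+1$ columns apart. Hence different links are disjoint.

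Extend $\ell$ to $0$ and $q+1$ by a large value, to be chosen below. Put the unit cost $\Pi$ on the last production arc of the left wire. On the production arc entering $(i'+t,k_j)$, put the set-up charge

$$\ell(t)-\ell(q+1)+\Pi\,(U-\zeta(t)),$$

which is positive for large $\Pi$.

In a tree flow, let $t$ be the first index whose production arc is used, or $q+1$ if there is none. The holding arc entering the head of a used production arc is unused, so the left wire carries exactly $\zeta(t)$. The link therefore costs at least $\ell(t)+\Pi U-\ell(q+1)$. This bound is attained by using no later production arc of the link.

(iii) *The total.* The affine terms of Lemma 1 are sums of functions of single digits, and we subtract them from the $\ell_e$ beforehand. The blocks have non-negative costs, so large values of $\ell_e(0)=\ell_e(q+1)$ force all digits into $[q]$. All output flows are then positive. Lemma 1 and (ii) bound the cost of a tree flow below by a constant plus the expression in (5). Joining optimal flows of the separate components attains this bound. ∎

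Two features of the construction will be needed.

First, suppose the $f$'s range over a family with bounded values and slopes on $[0,T]$, and the $\ell_e$ over a bounded family. Then one choice of the large constants, and hence one additive constant, serves the whole family. Changing one $f$, or one value $\ell_e(t)$, changes the cost of just one arc, by the same amount at every positive flow.

Second, if all data are polynomially bounded integers, the large constants can be chosen to be polynomially bounded integers too.

## 4. Series Systems Requiring Many Comparisons and Evaluations

Both theorems of this section use the same tree. It has three nests, whose digit vectors, from left to right, are $\alpha,\gamma,\beta\in[q]^m$. Number the links $e=0,\dots,3m-1$ and put $\zeta_e(t)=q^et$. An equation $\sum_e\pm\Delta_eq^e=0$ in integers $|\Delta_e|<q$ forces all $\Delta_e=0$. Consequently:

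$(*)$ The total flow to a given set of leaves from distinct links determines the digits of those links.

A *chain* is a sequence of selectors with $d=2$ and $H=1$. Each has one output that is a leaf, called its own leaf, and passes its other output on. The tree consists of three chains and one further selector.

- The *upper chain* starts at the root and splits off the left half of nest $\alpha$ and the right half of nest $\beta$. It ends at the *centre*, a selector with $d=2$ and $H$ layers.
- The *left chain* starts at the first output of the centre. It serves the right half of nest $\alpha$ and the left half of nest $\gamma$.
- The *right chain* starts at the second output of the centre. It serves the right half of nest $\gamma$ and the left half of nest $\beta$.

The left and right chains have $2m-1$ selectors each, and each ends in its remaining leaf. Let $z_1,z_2$ be the outputs of the centre. By $(*)$, the flows $z_1$, $z_2$ and $z_1+z_2$ are injective functions of $(\alpha,\gamma)$, $(\gamma,\beta)$ and $(\alpha,\beta)$ respectively.

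Consider a selector of a chain. Let $\xi(t)$ be the flow to its own leaf when the digit of that leaf is $t$. Write $z$ for this output and $z'$ for the other. For $\eta\in\{-1,0,1\}$ and $P>2T^2$, give the selector the value

$$(6)\qquad\min_{u\in[q]}\big\{P(z-\xi(u))^2-Pz^2+2\eta\,\xi(u)z'\big\}.$$

Each expression in braces is affine in $(z,z')$. At $z=\xi(t)$ the unique minimizer is $u=t$, and the value is $2\eta zz'-Pz^2$. We cancel the term $-Pz^2$ by means of the function $\ell_e$ of that leaf.

This tree has $\lambda=6m$ and $\sigma=O(H+m)$. Let $C$ be a sufficiently large absolute constant. If $Cm\le k_1\le n$, Lemma 2 applies with $H=\Theta(k_1)$ and $q=\Theta(n/m)$.

**Theorem 2.** Fix $m$, and let the market positions satisfy $Cm\le k_1\le N\le n$. There are integer demands for which every $(\min,+)$ recursion that is valid for all standard costs, without backlogging, takes $\Omega(k_1n^{3m+1})$ minima.

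The last step of the proof is the Sidon-set argument of Schnorr [11] and Gashkov; see [7]. The work lies in finding a large Sidon set among the optimal schedules.

*Proof.*

(i) *A family of tied schedules.* Take $\eta=0$ in every chain, and let all $f$'s of the centre vanish. Then all $Hq^{3m+1}$ *configurations* $(\alpha,\gamma,\beta,b,u)$ are optimal, where $(b,u)$ is the choice made at the centre. Each chain selector chooses the digit of its own leaf.

Perturb every value $\ell_e(t)$. For every selector and every choice available to it, also perturb the constant term of $f^1$ and the slopes of $f^1$ and $f^2$. Let $\theta$ be the vector of perturbations. For small $\theta$ the costs remain standard, and by Lemma 2 the optimal cost is

$$(7)\qquad\text{constant}+\min_{\tau\in\mathcal T}\tau\cdot\theta.$$

The set $\mathcal T$ has one integer vector for each configuration. For each link, this vector contains the indicator of its digit. For each selector, it contains the triple (1, left output, right output) in the position of the choice made, and zeros in the other positions.

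The indicators and the first entries of the triples form a 0–1 vector, which is different for different configurations. A 0–1 vector is not a convex combination of other 0–1 vectors. Hence every member of $\mathcal T$ is a vertex of $\operatorname{conv}\mathcal T$, and $\operatorname{conv}\mathcal T$ contains no other integer point.

(ii) *If $\tau_1+\tau_2=\tau_3+\tau_4$ in $\mathcal T$, then $\tau_3\in\{\tau_1,\tau_2\}$.* At each link and each selector, $\tau_3$ has the digit or choice of $\tau_1$ or of $\tau_2$. Moreover, if $\tau_1$ and $\tau_2$ choose differently at a selector, then $\tau_3$ shares both the choice and the two output flows with one of them.

We claim that $\tau_3$ agrees with one of $\tau_1,\tau_2$ on the whole pair $(\alpha,\gamma)$. If $\tau_1$ and $\tau_2$ choose alike throughout the left chain, their pairs differ in at most one digit, and the claim is clear. Otherwise take the first selector of that chain at which they differ. All three vectors agree on the digits split off earlier. Also $\tau_3$ shares the input flow of this selector with one of the other two, and by $(*)$ this flow determines the remaining digits of the pair. This proves the claim.

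The right chain gives the same conclusion for $(\gamma,\beta)$. For $(\alpha,\beta)$, take the last selector of the upper chain at which $\tau_1$ and $\tau_2$ differ, if there is one. The later digits are common to all three vectors. The choice at this selector gives its own digit. Its input flow is $T$ minus the flow to the earlier leaves, and so determines the earlier digits.

Two of these three agreements are with the same vector, so $\tau_3$ has all the digits of $\tau_1$ or all those of $\tau_2$. If $\tau_1$ and $\tau_2$ choose alike at the centre, we are done. If they do not, $\tau_3$ shares $(b,u)$, $z_1$ and $z_2$ with one of them, and these determine the configuration.

(iii) *Counting minima.* Near $\theta=0$, each quantity of the recursion equals its value at $0$ plus $\min_{x\in X}x\cdot\theta$, for a finite set $X$ of integer vectors. For a constant or a cost evaluation, $X$ is a single point. For a sum, $X=X'+X''$. For a minimum, $X$ is $X'$ or $X''$ if the two values at $0$ differ, and $X'\cup X''$ if they are equal.

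By (7) and homogeneity, the last set has the same convex hull as $\mathcal T$. By (i), it equals $\mathcal T$.

At each union, record one difference $x'-x''$ with $x'\in X'$ and $x''\in X''$. Call two vectors adjacent if their difference has been recorded, up to sign. A sum of connected sets is connected, so by induction every $X$ is connected. Thus $\mathcal T$ contains at least $|\mathcal T|-1$ adjacent pairs of distinct vectors. By (ii), each recorded difference accounts for at most one such pair. The recursion therefore takes at least $Hq^{3m+1}-1$ minima. ∎

With general concave costs we can place arbitrary tables of numbers at the centre. The obstacle is that a table becomes concave only after a strongly concave function is added to it, and this destroys the ties between configurations. The three chains can restore the ties.

**Theorem 3.** Fix $m$, and let the market positions satisfy $Cm\le k_1\le N\le n$. Suppose concave costs are accessible only through evaluations. Then every algorithm that computes the optimal cost makes $\Omega(k_1n^{2m+1})$ evaluations in the worst case. This holds without backlogging, and also for randomized algorithms with error probability at most $1/3$.

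*Proof.*

(i) Take $\eta=1$ in the left and right chains and $\eta=-1$ in the upper chain. The identity $2zz'=(z+z')^2-z^2-z'^2$ telescopes along each chain. Apart from $T^2$ and squares of leaf flows, which we cancel through the $\ell_e$, the three chains contribute

$$z_1^2+z_2^2+(z_1+z_2)^2.$$

(ii) Choose any functions $\omega^\nu_{bu}:\{0,\dots,T\}\to[0,1]$. At the centre put $f^\nu_{2bu}(x)=-x^2+\omega^\nu_{bu}(x)$ for integers $x$, and interpolate linearly. The second differences are at most $0$, so these functions are concave. The squares cancel against (i), and the optimal cost is a constant independent of $\omega$ plus

$$(8)\qquad\min_{b,u}\ \min_{\alpha,\gamma,\beta}\big\{\omega^1_{bu}(z_1)+\omega^2_{bu}(z_2)+\omega^0_{bu}(z_1+z_2)\big\}.$$

By $(*)$, this is the least weight of a triangle in $Hq$ unrelated complete tripartite graphs, each with $q^m$ vertices in a class and arbitrary edge weights in $[0,1]$.

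(iii) Let $\omega^1=\omega^2=0$. Let $\omega^0$ be either identically $1$, or equal to $1$ except for a zero at one of the $Hq^{2m+1}$ attainable triples $(b,u,z_1+z_2)$. Then (8) is $1$ in the first case and $0$ in the second. One evaluation depends on at most two triples. If the zero is placed uniformly at random, $Q$ evaluations detect it with probability at most $2Q/(Hq^{2m+1})$. To distinguish the two cases with error at most $1/3$, this probability must be at least $1/3$. ∎

For $N\le n$, Theorems 2 and 3 match Theorem 1.

The restriction to $(\min,+)$ recursions in Theorem 2 cannot be removed. Alman and Vassilevska Williams [3] compute the $(\min,+)$ product of real matrices of order $V$ in expected time $O(V^{2.998})$. Their method evaluates (3) in expected time $O(Nn^{2.998m+1})$. Thus, for fixed $N$ with $k_1\ge Cm$ and concave costs given by evaluations, the best exponent of a randomized algorithm lies between $2m+1$ and $2.998m+1$.

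## 5. Series Systems Encoding Cliques and Orthogonal Vectors

In this section the costs are given explicitly and the algorithm is arbitrary. The reductions must consult each digit many times without using more markets. We do this by copying the digits from one nest to the next.

Consider a plane tree of selectors with $S$ leaves, each of which is a *reader* or a *gap*. The gaps cut the sequence of readers into *runs*, and each run has its own vector $x\in[q]^m$. Put $U=(Sq+1)(q+1)$. A reader is specified by a level $j$ and a function $g:[q]\to\{0,\dots,q\}$. It receives the flow $mU+g(x_j)$, where $x$ is the vector of its run.

Assume that no value $\Phi$ depends on an output that leads to a gap. Let $\Psi$ be the sum of all the values $\Phi$ and of arbitrary functions of single coordinates of the vectors.

**Lemma 3.** The minimum of $\Psi$ can be written in the form (5), for a tree with $S+1$ nests. The added selectors have $H=1$, affine $f$'s, and $O(mS)$ outputs in all.

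*Proof.*

(i) Number the nests $0,\dots,S$. Replace the $s$-th leaf by a subtree serving the right half of nest $s-1$ and the left half of nest $s$. For a gap, this subtree is one selector of value $0$. A new root of value $0$ serves the left half of nest $0$, the old root, and the right half of nest $S$.

All links have $U_e=U$. In nest $0$ take $\zeta(t)=(Sq+1)t$. Each later nest inherits the profiles of the preceding one, except that across a reader $(j,g)$ we add $g(t)$ to the profile of level $j$, for $t\in[q]$. The total addition is at most $Sq$, so the profiles remain strictly increasing. If the nests on both sides of this reader have the same digits $x$, its subtree receives exactly $mU+g(x_j)$.

(ii) The subtree of a reader consists of $m$ selectors. The outputs of the $j$-th are, in order, the right leaf of level $j$ in the earlier nest, the next selector (absent if $j=m$), and the left leaf of level $j$ in the later nest. Let $\zeta$ and $\zeta'$ be the profiles of these two links. Give this selector the value

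$$\Lambda\min_{u\in[q]}\big\{(z_1-U+\zeta(u))^2+(z_d-\zeta'(u))^2\big\}-\Lambda z_1^2-\Lambda z_d^2.$$

This is a minimum of $q$ affine functions. Cancel the last two terms through the $\ell_e$. What remains is $0$ if the two digits agree, and at least $\Lambda$ if they do not.

(iii) Attach each single-coordinate term of $\Psi$ to a link of the appropriate level and run. Choose $\Lambda$ larger than the range, over all digit assignments, of the sum of these terms and the original $\Phi$'s. Then the digits agree throughout each run at every minimum of (5). On such assignments the expression in (5) equals $\Psi$. ∎

In the *minimum-weight $k$-clique problem* there are $k$ classes of $q$ vertices. Each pair of vertices from different classes has a weight in $\{0,\dots,W\}$. One vertex is to be chosen from each class so as to minimize the total weight.

The division of the classes into three groups below goes back to Nešetřil and Poljak [10]. Checking the three pairs of groups by nested brackets follows the reduction of Abboud, Backurs and Vassilevska Williams [1] for context-free parsing.

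**Theorem 4.** Minimum-weight $(3m+1)$-clique reduces in polynomial time to problem (1), (2) with $m$ markets, no backlogging, $n=O(m^3q)$, and integer data bounded by a polynomial in $m,q,W$. One may take either

(a) standard costs and $N=O(m^3+m^2q)$, or

(b) concave piecewise linear costs with $O(q)$ pieces each, and $N=O(m^3)$.

In particular, the problem with standard costs and data written in unary is W[1]-hard in $m$. Under the Exponential Time Hypothesis it has no algorithm with running time $\varphi(m)(Nn)^{o(m)}$, for any computable $\varphi$.

*Proof.*

(i) There are three runs. Their vectors $\alpha,\gamma,\beta$ represent the vertices chosen from $3m$ of the classes. A reader *of a coordinate* uses $g(t)=t$. Put $P=W+1$ and

$$\pi_u(z)=P(z-mU-u)^2-P(z-mU)^2.$$

This function is affine, and $\pi_u(mU+t)=P(t-u)^2-Pt^2$.

Take two coordinates whose classes have weight matrix $\omega$. A *table* for them is a selector whose first and last outputs are readers of the two coordinates. It may have one subtree between these outputs, which it is then said to enclose. Its value is

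$$\min_{u\in[q]}\Big\{\pi_u(z_1)+\min_{b\in[q]}[\omega(u,b)+\pi_b(z_d)]\Big\}.$$

When the coordinates are $t$ and $t'$, this equals $\omega(t,t')-Pt^2-Pt'^2$.

(ii) Enclose one gap successively in the $m^2$ tables for the pairs $(\alpha_j,\gamma_l)$, and call the result $Y$. Enclose a second gap in the tables for the pairs $(\gamma_j,\beta_l)$, and call the result $Y'$. Let $E_\alpha$ be a list containing one reader of each $\alpha_j$, and one table with two outputs for each pair of coordinates of $\alpha$. Define $E_\gamma$ and $E_\beta$ likewise.

Form a selector whose outputs are, in order, an idle reader with $g=0$ and then

$$E_\alpha,\quad Y,\quad E_\gamma,\quad Y',\quad E_\beta.$$

Let $s$ range over its $3m$ outputs that are readers of coordinates. Let $\omega_s$ be the weight matrix between the remaining class and the class read at $s$. Give this selector the value

$$\min_{u\in[q]}\sum_s\min_{b\in[q]}[\omega_s(u,b)+\pi_b(z_s)]=\min_{u\in[q]}\sum_s\omega_s(u,t_s)-P\sum_st_s^2,$$

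where $z_s=mU+t_s$. Finally, enclose it in the $m^2$ tables for the pairs $(\alpha_j,\beta_l)$.

(iii) From left to right, the leaves are the readers of $\alpha$, a gap, the readers of $\gamma$, a gap, and the readers of $\beta$. Cancel the terms $-Pt^2$ by functions of single coordinates. Every pair of classes is counted once, so $\min\Psi$ is the minimum weight of a clique.

Here $S=O(m^2)$, and we apply Lemmas 3 and 2. For (a), realize each minimum over $b$ with $H=q$ and affine $f$'s. For (b), take $H=1$ and use that minimum as the function $f^2$. The stated sizes follow.

The $k$-clique problem is the case of weights $0$ for adjacent pairs and $1$ for all other pairs. Adding at most two vertices adjacent to all others makes the clique size congruent to $1$ modulo $3$. This problem is W[1]-hard, and under the Exponential Time Hypothesis it has no $\varphi(k)q^{o(k)}$ algorithm [4]. This gives the last assertions. ∎

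Thus Konno's system with two markets, for which he counted order $n^7$ operations, contains the minimum-weight $7$-clique problem on $\Omega(n)$ vertices. With piecewise linear costs, a fixed number of facilities suffices.

Our last result allows any polynomial dependence on $N$. In the *$k$-orthogonal vectors problem* there are $k$ lists of $q$ vectors in $\{0,1\}^D$. It asks whether one vector can be chosen from each list so that their coordinatewise product is zero. For fixed $k\ge2$ and $\varepsilon>0$, SETH excludes running time $q^{k-\varepsilon}D^{O(1)}$ [13]; see also [12].

**Theorem 5.** Assume SETH, and fix $m\ge1$ and $\varepsilon>0$. No algorithm solves problem (1), (2) with $m$ markets, standard costs, polynomially bounded integer data and no backlogging in time $N^{O(1)}n^{2m-\varepsilon}$.

*Proof.* We may assume $\varepsilon<1$. Take $k=2m$ and $q\ge2m$. Use two runs, whose $2m$ coordinates select one vector from each list. Enclose a gap successively in $D$ selectors with $H=1$. The $l$-th has $m$ readers on each side of the enclosed subtree, and their functions $g$ return the $l$-th bits of the $2m$ selected vectors. Its value is the minimum of $z_s-mU$ over these readers, which is the product of the $2m$ bits.

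Hence $\min\Psi=0$ exactly when the required vectors exist. Lemmas 3 and 2 give a system with standard costs, $N=O(m^2D)$ and $n=O(m^2Dq)$. It can be written down in time $qD^{O(1)}$. An algorithm as in the statement would then solve the $2m$-orthogonal vectors problem in time $q^{2m-\varepsilon}D^{O(1)}$. ∎
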